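# Trading Battery Capacity for Procurement Cost in Storage-Assisted Smart Grids: A Tight Threshold for Small Bids

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid that procures stored energy must cover a shortage in every time slot with indivisible bids, and all slots draw on the same batteries. Even deciding whether this is possible is NP-hard. We ask how much spare battery capacity an efficient algorithm needs, and how much cost further capacity saves. We study the offline winner determination problem with XOR bids and an arbitrary number of slots. An $(\alpha,\beta)$-approximation meets every demand in full, costs at most $\alpha$ times the optimum, and draws at most $\beta$ times each capacity. If $\beta>2$ and $1/\alpha+1/\beta<1$, we find one in expected polynomial time, provided that every bid is at most a fraction of its battery that depends only on $\alpha$ and $\beta$. If $\beta<2$ or $1/\alpha+1/\beta>1$, the task is NP-hard for every constant fraction. For bids of any size, the capacity factor needed for cost $1+\varepsilon$ is $(1+o(1))/\varepsilon$, with the lower bound assuming NP $\ne$ RP. No guarantee depends on the number of batteries, the number of slots, or the spread of prices.

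## I. INTRODUCTION

Batteries in homes and vehicles can relieve a power grid when supply falls short. Buying from them involves two kinds of constraints. Within a time slot, the accepted bids must add up to the shortage. Across slots, no battery can deliver more than it holds.

Zhou, Li and Wu [1] formulate this winner determination problem (WDP) as an integer program, strengthen it with knapsack-cover inequalities, and build an online auction on it. Their stated ratio tends to 2 when each battery submits one bid per slot and bids are small relative to capacity. Their analysis assumes that each bid fits in the charge that the algorithm has left in the battery, so that accepting a bid never violates a capacity.

When the bids are fixed independently of the algorithm, capacity becomes the main difficulty. A single slot has a fully polynomial approximation scheme, but feasibility over several slots is NP-hard. Leaving a shortage uncovered is unacceptable, so the natural remedy is to keep some stored energy in reserve. *How large must the reserve be, and how does the procurement cost fall as it grows?*

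We answer this question for small bids, except on the boundary of the answer. With capacities enlarged by a factor $\beta>2$, the infimum of the cost ratios attainable in polynomial time is

$$\frac{\beta}{\beta-1}.$$

With $\beta<2$, covering the demands is NP-hard at any cost. Both lower bounds hold however small a constant fraction of a battery each bid is. For unrestricted bids, we determine to first order the capacity needed for near-optimal cost. All results concern the offline WDP with reported costs; we make no claim about incentives.

Our framework starts from a distribution over covers for each slot. Sampling from these distributions loses a factor that grows with the number of batteries, because one cover may involve many batteries at once. We therefore convert each distribution into a *plan*. A plan has a random *head* on a bounded number of batteries, and a fractional *tail* that completes every possible head. Heads and tails can each be rounded with an error independent of the size of the system.

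The main contribution is the one-slot algorithm that builds a plan. It splits each cover into a head and a body, sorts the covers by the demand their heads leave uncovered, and cuts them into windows of probability $1/\beta$. The average body of a window completes the heads of the preceding window. Thus $\beta$ windows yield $\beta-1$ candidate plans, which explains the ratio. Further steps handle XOR bids, rounding losses, and non-integer $\beta$.

Sec. II discusses earlier work, and Sec. III gives the model and the results. Sec. IV presents the framework, assuming the one-slot algorithm of Sec. V. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. RELATED WORK

Carr *et al.* [2] show that knapsack-cover inequalities give integrality gap 2 for minimum knapsack, and Carnes and Shmoys [3] give a primal-dual algorithm with that ratio. For one bid per battery and slot, doubling the LP solution as in [2] and rounding it as in Shmoys and Tardos [4] gives cost ratio 2 and capacity factor $2+1/\gamma$, where each bid is at most a $1/\gamma$ fraction of its battery. We regard this combination as folklore. It is the closest earlier guarantee, and corresponds to the endpoint of our curve. That LP cannot certify a cost ratio below 2, even with unlimited capacity.

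General rounding methods have guarantees that deteriorate with the size of the system. With $M$ batteries, independent rounding [5] gives near-optimal cost with capacity factor $O(\log M/\log\log M)$. It gives a factor near 1 once $\gamma$ is a large multiple of $\log M$. Kolliopoulos and Young [6] treat covering/packing integer programs with a logarithmic cost ratio. The column-sparse bounds of Karp *et al.* [7] and of Harris and Srinivasan [8] avoid dependence on $M$ only when each cover has bounded total weight relative to the capacities, which fails here.

Fotakis *et al.* [9] obtain constant ratios for the makespan of jobs served by sets of machines, without assignment costs. Rohwedder *et al.* [10] give an $O(\log n)$-approximation for a Santa Claus problem with costs, relaxing the demands. Online algorithms cannot achieve a constant capacity factor, since unit bids and demands already encode restricted assignment, which has an $\Omega(\log M)$ lower bound [11].

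Several of our tools are borrowed. Lemma 2 combines iterated use of the Lovász Local Lemma [12] with the grouping of [4] and the choice between complementary halves in [10]. Lemma 3 is a two-sided form of [4]. Shifting by one window is inspired by linear grouping in bin packing [13]. The lower bounds rest on a theorem of Guruswami and Lee [14], and the threshold 2 echoes the hardness of $(2+\varepsilon)$-SAT [15]. To our knowledge, the construction of plans and the resulting trade-off are new.

## III. SYSTEM MODEL AND PRELIMINARIES

### A. System Model

There are $M$ batteries and $T$ slots. Battery $m$ has capacity $C_m>0$, and slot $t$ has demand $D_t$. In slot $t$, battery $m$ submits a finite set $B_m^t$ of bids. A bid $b$ has energy $e(b)$ and cost $c(b)$. Every set contains the null bid, of energy and cost zero. All data are nonnegative integers. The WDP of [1] is

$$\text{Minimize}\quad \sum_{t}\sum_{m} c(\omega_m^t) \tag{1}$$

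subject to

$$\omega_m^t\in B_m^t\quad\forall m,t, \tag{1a}$$

$$\sum_m e(\omega_m^t)\ge D_t\quad\forall t, \tag{1b}$$

$$\sum_t e(\omega_m^t)\le C_m\quad\forall m. \tag{1c}$$

Let OPT be its value. A *cover* of a slot chooses one bid per battery and satisfies (1b). A *schedule* consists of a cover for every slot. Its *load* on $m$ is the left side of (1c). We extend $e$ and $c$ additively to collections of bids, and by expectation to distributions.

Let $\hat e_m$ be the largest energy in a bid of $m$. An instance is *$\gamma$-small* if $\hat e_m\le C_m/\gamma$ for all $m$. Bids exceeding a capacity can be deleted, so we assume that every instance is 1-small.

Two conventions differ from [1]. Our $\gamma$ bounds the smallest ratio of capacity to bid, whereas [1] uses the largest. We also let $T$ be part of the input, since (1c) never binds when $T\le\gamma$.

### B. Approximation with Enlarged Capacities

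**Definition 1.** For a feasible instance, an *$(\alpha,\beta)$-approximation* is a schedule of cost at most $\alpha\,\mathrm{OPT}$ whose load on each $m$ is at most $\beta C_m$.

**Theorem 1.** There is a randomized algorithm that, given a feasible instance and rationals $\beta\ge2$ and $\varepsilon,\theta\in(0,1]$, always returns a schedule of cost at most $(1+\varepsilon)\frac{\beta}{\beta-1}\mathrm{OPT}$ whose load on each $m$ is at most

$$(1+\varepsilon)(1+\theta)\,\beta C_m+O\!\left(\theta^{-2}\log\frac{\beta}{\varepsilon\theta}\right)\hat e_m .$$

The hidden constant is absolute. The expected running time is polynomial in the input length, $\beta$, $1/\varepsilon$ and $1/\theta$.

**Theorem 2.** Fix $\gamma\ge1$. The following hold for $\gamma$-small instances with at most one non-null bid per battery and slot.

(a) For every fixed $1\le\beta<2$, it is NP-hard to distinguish feasible instances from instances that remain infeasible when all capacities are multiplied by $\beta$.

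(b) For all fixed $\beta>1$ and $1\le\alpha<\beta/(\beta-1)$, finding an $(\alpha,\beta)$-approximation is NP-hard.

**Corollary 1.** If $\beta>2$ and $1/\alpha+1/\beta<1$, then for some $\gamma=\gamma(\alpha,\beta)$, an $(\alpha,\beta)$-approximation of $\gamma$-small instances can be found in expected polynomial time. If $\beta<2$ or $1/\alpha+1/\beta>1$, this is impossible for every constant $\gamma$ unless NP = RP.

*Proof:* For the first part, choose a rational $\beta'\in(2,\beta)$ with $\beta'/(\beta'-1)<\alpha$. Apply Theorem 1 to $\beta'$ with small $\varepsilon$ and $\theta$, and then take $\gamma$ large. The second part follows from Theorem 2. □

**Corollary 2.** For $\varepsilon\in(0,1]$ and bids of any size, a $\big(1+\varepsilon,\ 1/\varepsilon+O(\varepsilon^{-2/3}\log(2/\varepsilon))\big)$-approximation can be found in expected polynomial time. For fixed $\beta<1+1/\varepsilon$, finding a $(1+\varepsilon,\beta)$-approximation is NP-hard.

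*Proof:* Apply Theorem 1 with capacity parameter $1/\varepsilon+2$, accuracy $\varepsilon^2/3$, and $\theta=\Theta(\varepsilon^{1/3})$. The cost ratio is at most $(1+\varepsilon^2/3)\frac{1+2\varepsilon}{1+\varepsilon}\le1+\varepsilon$, and $\hat e_m\le C_m$ gives the load bound. The lower bound follows from Theorem 2. □

## IV. THE ROUNDING FRAMEWORK

We first solve a relaxation of (1), then state what is required of the one-slot algorithm, and finally round its output.

### A. The Fractional Problem

**Lemma 1.** For a feasible instance and $\delta\in(0,1)$, one can compute explicit distributions $\mu_t$ over the covers of each slot, with total expected cost at most $(1+\delta)\mathrm{OPT}$ and expected loads at most $(1+\delta)C_m$. The time is polynomial in the input length and $1/\delta$.

*Proof:* Put $\xi=\delta/4$. Try each guess $\Gamma$ for OPT among 0 and the powers of $1+\xi$, deleting bids that cost more than $\Gamma$. Consider the ratios of load to $C_m$, together with the ratio of cost to $\Gamma$ if $\Gamma>0$. On every schedule they lie in $[0,MT]$. If $\Gamma\ge\mathrm{OPT}$, some schedule makes all of them at most 1.

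Minimizing a weighted average of these ratios separates into one multiple-choice minimum knapsack problem per slot. Each has the usual approximation scheme: guess the largest objective coefficient used, round the coefficients, and apply dynamic programming. So if $\Gamma\ge\mathrm{OPT}$, we can find, for any weights, a schedule whose weighted average is at most $1+\xi$.

The multiplicative weights method [16] then produces polynomially many schedules over which every ratio averages at most $1+2\xi$. Take the least guess for which this succeeds. It is at most $(1+\xi)\mathrm{OPT}$, and $(1+\xi)(1+2\xi)\le1+\delta$. □

### B. The One-Slot Problem

Fix a slot with demand $D$. A *head* $h$ assigns bids $h_m$ to the batteries in a set $\operatorname{dom}h$. We take $h_m$ to be null outside this set, and call $|\operatorname{dom}h|$ the *size* of $h$.

**Definition 2.** A *plan* consists of a distribution $\lambda$ over heads, a distribution $y_m$ over the bids of each battery $m$, and a number $w\ge0$, such that:

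- **(P1)** for each $m$, the energies in the support of $y_m$ differ by at most $w$;
- **(P2)** every head $h$ in the support of $\lambda$ satisfies
$$e(h)+\sum_{m\notin\operatorname{dom}h}e(y_m)\ge D+w.$$

We call $(y_m)$ the *tail*. The load of the plan on $m$ is $\mathbb E_\lambda\, e(h_m)+e(y_m)$. Its cost is $\mathbb E_\lambda\, c(h)+\sum_m c(y_m)$.

**Theorem 3.** Let $1/\delta\ge10$ be an integer, and let $\beta\ge2$ be a multiple of $\delta$. Let $\mu$ be an explicit distribution over covers, and put $q_m=\mathbb E_\mu\, e(\omega_m)$ and $c_m=\mathbb E_\mu\, c(\omega_m)$. In time polynomial in the input length, $\beta$ and $1/\delta$, an algorithm $\mathcal A_{slot}$ computes an explicit plan with

- heads of size at most $25\beta^2\delta^{-15}$;
- load at most $(1+14\delta)\beta q_m$ on each $m$;
- cost at most $(1+14\delta)\frac{\beta}{\beta-1}\sum_m c_m$.

We prove Theorem 3 in Sec. V.

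### C. Rounding the Plans

**Algorithm 1: The Framework**

1. Compute the distributions $\mu_t$ by Lemma 1.
2. Apply $\mathcal A_{slot}$ to each $\mu_t$.
3. Choose one head for each slot by Lemma 2.
4. In each slot, choose bids for the batteries outside the chosen head by applying Lemma 3 to the tails.

**Lemma 2.** Suppose that each slot has an explicit distribution over heads of size at most $L$, where $L\ge2$. Let $\ell_m$ be their total expected load on $m$, and let $\theta\in(0,1]$. In expected polynomial time, one can choose a head from each support so that the total cost is at most its expectation and the load on each $m$ is at most

$$(1+\theta)\ell_m+O\big(\theta^{-2}\log(L/\theta)\big)\hat e_m.$$

*Proof:* Let $2^J$ be the least power of two that is at least the total number of heads in all supports. Round each probability down to a multiple of $2^{-J}$, and give the remainder to the cheapest head of its slot. The cost does not increase, and each expected load increases by at most $\hat e_m$. Each slot now has a multiset of $2^J$ equally likely heads.

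For $j=J,\dots,1$, we halve these multisets. Put

$$\theta_j=\frac{\theta}{2j(j+1)},\qquad g_j=\big\lceil\kappa\,\theta_j^{-2}\ln(L/\theta_j)\big\rceil,$$

where $\kappa$ is a large absolute constant. Pair the heads within each slot, and let an independent fair coin keep one head of each pair.

For each $m$, list the current heads of all slots whose domain contains $m$, by non-increasing $e(h_m)$. Cut the list into groups of $g_j$ heads, the last possibly shorter. A group is *bad* if the number of its kept heads differs from half its size by more than $\theta_jg_j/2$.

By Hoeffding's inequality, a group is bad with probability at most $p=2\exp(-\theta_j^2g_j/2)$. It depends on at most $g_j$ coins, and each coin affects at most $2L$ groups. So it shares coins with at most $d=2Lg_j$ other groups. For large $\kappa$ we have $\mathrm e\,p\,(d+1)\le1$. Under this condition, the Moser–Tardos algorithm [17] finds an outcome with no bad group in expected polynomial time.

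Reversing all coins also leaves no bad group. We keep the cheaper of these two complementary outcomes, so the average cost does not increase.

Each group keeps at most $(1+\theta_j)g_j/2$ heads. In every group but the first, each energy is at most the average energy of the preceding group. Let $\ell_m^{(j)}$ be the total energy on $m$ before step $j$, divided by $2^j$. Then

$$\ell_m^{(j-1)}\le(1+\theta_j)\big(\ell_m^{(j)}+2^{-j}g_j\hat e_m\big).$$

The lemma follows because $\prod_j(1+\theta_j)\le\exp(\theta/2)\le1+\theta$ and $\sum_j2^{-j}g_j=O(\theta^{-2}\log(L/\theta))$. □

**Lemma 3.** For each pair $(m,t)$ in some set, let a distribution on $B_m^t$ be given whose energies differ by at most $w_t$. In polynomial time, one can choose a bid from each support so that the total cost is at most its expectation, the energy in slot $t$ is at least its expectation minus $w_t$, and the load on $m$ is at most its expectation plus $\hat e_m$.

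*Proof:* Replace each distribution by a cheapest one within the same support and with the same mean energy. A basic solution of this LP uses at most two bids. View $(m,t)$ as an edge of a bipartite graph. Its value $x$ is the probability of the larger bid, and its weight $\Delta\le\min\{w_t,\hat e_m\}$ is the difference of the two energies.

At each vertex, sort the edges by non-increasing weight. Require every prefix sum of $X\in[0,1]^{\text{edges}}$ to lie between the floor and the ceiling of the corresponding prefix sum of $x$. These constraints come from two laminar families, so the system is totally unimodular. It is satisfied by $x$, so we can compute an integral solution $X$ of no greater cost.

At a vertex with weights $\Delta_1\ge\dots\ge\Delta_r$, put $\Delta_{r+1}=0$. Then

$$\Big|\sum_i\Delta_i(X_i-x_i)\Big|=\Big|\sum_i(\Delta_i-\Delta_{i+1})\sum_{i'\le i}(X_{i'}-x_{i'})\Big|\le\Delta_1.\qquad\square$$

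*Proof of Theorem 1:* Run Algorithm 1 with $\delta=1/\lceil20/\varepsilon\rceil$, and with $\beta$ rounded up to a multiple of $\delta$. This rounding multiplies $\beta$ by at most $1+\delta$ and does not increase $\beta/(\beta-1)$.

Each battery receives exactly one bid in each slot. By (P1) and Lemma 3, step 4 loses at most $w_t$ energy in slot $t$. By (P2), the slot is covered.

Since $(1+\delta)^2(1+14\delta)\le1+\varepsilon$, the plans have total cost at most $(1+\varepsilon)\frac\beta{\beta-1}\mathrm{OPT}$ and total loads at most $(1+\varepsilon)\beta C_m$. Steps 3 and 4 do not increase the cost. They give the stated loads because $\log L=O(\log(\beta/\varepsilon))$. □

## V. THE ONE-SLOT ALGORITHM

This section proves Theorem 3. Set

$$\eta=\frac{\delta^5}{2\beta},\qquad N=\frac1{\delta\eta},\qquad s=\frac3{\delta^3}.$$

Both $N$ and $s$ are integers. By adding batteries that have only the null bid, we may assume $M\ge2sN$.

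**Algorithm 2: $\mathcal A_{slot}$**

1. Choose an anchor bid for each battery, and give each cover a surplus (Sec. V-A).
2. Split each cover into a head and a body (Sec. V-B).
3. Form the windows and select the cheapest candidate (Sec. V-C).
4. Trim its bodies into a tail, and add up to two bids to each head (Sec. V-D).

### A. Anchors and Surplus

The *anchor* $a_m$ is a bid of largest energy among the bids of $m$ with energy at most $2q_m/\eta$ and cost at most $2c_m/\eta$. The null bid qualifies, so the anchor exists. Put $r_m=e(a_m)$, and define the *deviation* of a bid by $z_m(b)=e(b)-r_m$. A bid with positive deviation violates one of the two bounds. Markov's inequality therefore gives

$$\Pr_\mu[z_m(\omega_m)>0]\le\eta. \tag{2}$$

The *deficit* of $m$ in a cover $\omega$ is $d_m(\omega)=\max\{0,-z_m(\omega_m)\}$. Let $F(\omega)$ consist of the $2sN$ batteries with the largest deficits, with ties broken by index. Define

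$$P=\{m:\Pr_\mu[m\in F(\omega)]>\delta\eta\}.$$

Then $|P|\le 2sN/(\delta\eta)=24\beta^2\delta^{-15}$.

We modify $\mu$ as follows. Draw $\omega$, partition $F(\omega)$ into $N$ blocks of size $2s$, and choose a block $G$ uniformly. For every $m\in G\cup(F(\omega)\setminus P)$ with positive deficit, replace $\omega_m$ by $a_m$. Call the resulting distribution $\mu'$.

**Claim 1.** Under $\mu'$, battery $m$ has expected energy at most $(1+4\delta)q_m$ and expected cost at most $(1+4\delta)c_m$. Bids of positive deviation have the same probabilities as under $\mu$. Every $\omega$ in the support of $\mu'$ satisfies

$$e(\omega)\ge D+2s\max_{m\notin P}d_m(\omega), \tag{3}$$

where an empty maximum is zero.

*Proof of Claim 1:* A battery is replaced with probability at most $1/N+\delta\eta=2\delta\eta$. The bounds on the anchor give the first statement. No bid of positive deviation is added or removed.

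Let $\sigma$ be the smallest deficit in $F(\omega)$ before the replacement. The block $G$ gains at least $2s\sigma$ energy. Afterwards, every deficit outside $P$ is at most $\sigma$. This proves (3). □

### B. Heads and Bodies

Let $\tau\ge0$ be the least number with

$$\sum_{m\notin P}\Pr_\mu[z_m(\omega_m)>\tau]\le1/\delta.$$

By minimality,

$$\tau>0\ \Longrightarrow\ \sum_{m\notin P}\Pr_\mu[z_m(\omega_m)\ge\tau]>1/\delta. \tag{4}$$

Put $S(\omega)=\{m\notin P:z_m(\omega_m)>\tau\}$. Let $\nu$ be $\mu'$ conditioned on $|S(\omega)|\le\delta^{-2}$. By Markov's inequality, this event has probability at least $1-\delta$. Hence

$$\mathbb E_\nu\, e(\omega_m)\le\tfrac{1+4\delta}{1-\delta}q_m,\qquad \mathbb E_\nu\, c(\omega_m)\le\tfrac{1+4\delta}{1-\delta}c_m,\qquad \Pr_\nu[z_m(\omega_m)>0]\le2\eta. \tag{5}$$

The *head* $h(\omega)$ is the restriction of $\omega$ to $P\cup S(\omega)$. The *body* of $\omega$ is indexed by $m\notin P$. It equals $\omega_m$ for $m\notin S(\omega)$, and a blank symbol $\bot$ for $m\in S(\omega)$. By convention, $e(\bot)=c(\bot)=z_m(\bot)=0$. Thus the energy and cost of each $\omega_m$ split exactly between head and body. The *residual* of $\omega$ is

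$$R(\omega)=D-e(h(\omega))-\sum_{m\notin P\cup S(\omega)}r_m .$$

A *profile* $y$ gives, for each $m\notin P$, a distribution $y_m$ over the bids of $m$ and $\bot$. For $m\in P$, we interpret $y_m$ as the null bid. Write $z_m(y_m)$ for the mean deviation, and put

$$Z(y)=\sum_{m\notin P}z_m(y_m),\qquad U(y)=\max\Big\{0,\ \max_{m\notin P}\big(-z_m(y_m)\big)\Big\}.$$

We say that $y$ *serves $R$ with margin $a$* if $Z(y)\ge R+aU(y)$.

A body is a profile consisting of point masses. The body of $\omega$ has $Z=e(\omega)-D+R(\omega)$, so by (3) it serves $R(\omega)$ with margin $2s$. Since $Z$ is linear and $U$ is convex, the profiles serving a given $R$ with a given margin form a convex set. They also serve every smaller $R$.

### C. Windows and Candidates

Write $\beta=n+\rho$ with $n\ge2$ an integer and $0\le\rho<1$. Either $\rho=0$ or $\rho\ge\delta$.

Sort the support of $\nu$ by non-decreasing residual. Cut the measure $\beta\nu$ into consecutive windows of masses $1,\rho,1,\dots,1$, splitting atoms where necessary. Normalizing each window to a probability distribution gives

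$$\beta\nu=W_0+\rho W_*+W_1+\dots+W_{n-1}. \tag{6}$$

If $\rho=0$, everything indexed by $*$ is omitted. Let $u^i$ be the mean body under $W_i$, and let $R_i$ be the least residual in its support. By convexity, $u^i$ serves $R_i$ with margin $2s$.

The short window $W_*$ needs separate treatment, because $u^*$ may put too much load on a battery. We mix it with $u^1$.

**Claim 2.** Suppose $\rho>0$, and let $A=\{m\notin P:z_m(u^*_m)>z_m(u^1_m)\}$. One can compute numbers $x_m\in[0,\frac1{1+\rho}]$, equal to $\frac1{1+\rho}$ on $A$, such that the profiles

$$y^*_m=(1-x_m)u^*_m+x_mu^1_m,\qquad y^1_m=\rho x_mu^*_m+(1-\rho x_m)u^1_m$$

serve $R_*$ and $R_1$, respectively, with margin $s$.

*Proof of Claim 2:* Give $x_m$ a common value $x$ outside $A$. For every $x$,

$$\rho y^*+y^1=\rho u^*+u^1. \tag{7}$$

At $x=0$, we have $z_m(y^1_m)\ge z_m(u^1_m)$ for all $m$, so $y^1$ serves $R_1$ with margin $s$. Take the largest $x\le\frac1{1+\rho}$ for which this remains true. It is determined by linear inequalities in $x$.

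If $x=\frac1{1+\rho}$, then $y^*=y^1$, and we are done because $R_*\le R_1$.

Otherwise, continuity gives $Z(y^1)=R_1+sU(y^1)$. Put $\Lambda=\rho U(u^*)+U(u^1)$. The definitions give $U(y^1)\le\Lambda$ and $\rho U(y^*)\le\Lambda$. By (7),

$$\begin{aligned}\rho Z(y^*)&=\rho Z(u^*)+Z(u^1)-Z(y^1)\\&\ge(\rho R_*+R_1+2s\Lambda)-(R_1+s\Lambda)\\&\ge\rho\big(R_*+sU(y^*)\big).\qquad\square\end{aligned}$$

If $\rho=0$, put $y^1=u^1$. A *candidate* is a pair $(H,y)$, where $H$ is a distribution over covers that supplies the heads, and $y$ is a profile. Table I lists the candidates. The cost of $(H,y)$ is $\mathbb E_H\,c(h(\omega))+\sum_mc(y_m)$, and we select the cheapest.

**TABLE I: The Candidates**

| Index | $H$ | $y$ | Weight |
|---|---|---|---|
| $*$ | $W_0$ | $y^*$ | $\rho$ |
| $1$ | $(1-\rho)W_0+\rho W_*$ | $y^1$ | $1$ |
| $2\le j\le n-1$ | $W_{j-1}$ | $u^j$ | $1$ |

**Claim 3.** The selected candidate has the following properties.

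(i) For every $\omega$ in the support of $H$, the profile $y$ serves $R(\omega)$ with margin $s$.

(ii) Its cost is at most $\frac{\beta}{\beta-1}\mathbb E_\nu\, c(\omega)$.

(iii) For every $m$, we have $\mathbb E_H\,e(h(\omega)_m)+e(y_m)\le\beta\,\mathbb E_\nu\, e(\omega_m)$.

(iv) For $m\notin P$, deviations under $y_m$ are at most $\tau$, and the probability of a blank or a positive deviation is at most $\delta^4$. Moreover, $\sum_my_m(\bot)\le2\delta^{-2}$.

*Proof of Claim 3:* (i) The heads of candidate $i$ come from windows preceding $W_i$. Their residuals are therefore at most $R_i$.

(ii) The weights sum to $\beta-1$. The weighted sum of the distributions $H$ is at most $\beta\nu$, by (6). The weighted sum of the profiles is at most $\beta$ times the mean body under $\nu$, by (6) and (7). So the weighted sum of the costs is at most $\beta\,\mathbb E_\nu\, c(\omega)$.

(iii) In candidate $j\ge2$, heads and bodies come from windows of mass 1, and (6) gives the bound. In candidate 1, we have $H\le W_0+\rho W_*$ and $y^1_m\le\rho u^*_m+u^1_m$ as measures. The bound follows because head and body energies add up to the energy of the cover.

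In candidate $*$, the heads contribute at most $\mathbb E_{W_0}e(\omega_m)$. This settles $m\in P$. For $m\in A$, we again have $y^*_m\le\rho u^*_m+u^1_m$. For every other $m$,

$$e(y^*_m)\le r_m+z_m(y^*_m)\le r_m+z_m(u^1_m)\le\mathbb E_{W_1}e(\omega_m).$$

The last step holds because a blank replaces a bid of energy greater than $r_m$. In each case, (6) gives (iii).

(iv) Bodies contain no deviation above $\tau$. Every window is at most $(\beta/\delta)\nu$. By (5), a window therefore gives the event $z_m(\omega_m)>0$ probability at most $2\eta\beta/\delta=\delta^4$. A body has a blank or a positive deviation at $m$ only on this event.

Each $u^i$ has total blank mass at most $\delta^{-2}$. Each $y_m$ is a convex combination of the $m$-th components of at most two mean bodies, and these two do not depend on $m$. This proves (iv). □

### D. From a Candidate to a Plan

*The tail.* Put $V=U(y)+\delta^4\tau$. By Claim 3(iv), the mean of $\max\{0,z_m\}$ under $y_m$ is at most $\delta^4\tau$. Hence the mean of $\max\{0,-z_m\}$ is at most $V$.

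For $m\notin P$, let $\tilde y_m$ be $y_m$ conditioned on the symbol being non-blank and having deviation at least $-V/\delta$. By Markov's inequality and Claim 3(iv), this event has probability at least $1-2\delta$. This is also true when $V=0$, since negative deviations then have probability zero. For $m\in P$, let $\tilde y_m$ be the null bid. Property (P1) holds for $\tilde y$ with

$$w=\tau+V/\delta.$$

For $m\notin P$, write $\tilde z_m=z_m(\tilde y_m)$. Every discarded non-blank symbol has deviation below $\tilde z_m$, and blanks have deviation zero. So $z_m(y_m)\le(1-y_m(\bot))\tilde z_m$. Since $\tilde z_m\ge-V/\delta$, it follows that

$$\tilde z_m\ge z_m(y_m)-y_m(\bot)V/\delta.$$

Using Claim 3(iv) again, we obtain

$$Z(\tilde y)\ge Z(y)-2V\delta^{-3},\qquad \tilde z_m\le2\delta^4\tau. \tag{8}$$

*The heads.* Draw $\omega$ from $H$ and start with $h(\omega)$. If $\tau=0$, this is the final head.

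If $\tau>0$, we add two bids. Give each pair $(m,b)$ with $m\notin P$ and $z_m(b)\ge\tau$ the weight $\pi(m,b)=\Pr_\mu[\omega_m=b]$. Twice in succession, draw a pair with probability proportional to $\pi$ among batteries not yet in the head, and add it to the head.

By (4), the total weight exceeds $1/\delta$. By (2), the excluded batteries have weight at most $(\delta^{-2}+1)\eta\le1/(2\delta)$. So both draws are possible, and each selects $(m,b)$ with probability at most $2\delta\pi(m,b)$. Together they add at most $4\delta q_m$ to the expected energy of $m$, and at most $4\delta c_m$ to its expected cost. Let $\lambda$ be the resulting distribution over heads.

**Claim 4.** The triple $(\lambda,\tilde y,w)$ satisfies (P2).

*Proof of Claim 4:* Consider a head obtained from $\omega$, and let $X$ be the set of added batteries. Their bids have total energy at least $\sum_{m\in X}r_m+2\tau$, which is also true when $\tau=0$ and $X=\emptyset$. By the definition of $R(\omega)$, the left side of (P2) is at least

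$$D-R(\omega)+2\tau+Z(\tilde y)-\sum_{m\in S(\omega)\cup X}\tilde z_m.$$

We have $|S(\omega)\cup X|\le\delta^{-2}+2\le2\delta^{-2}$. By (8) and Claim 3(i), the expression is at least

$$D+sU(y)+2\tau-2V\delta^{-3}-4\delta^2\tau.$$

Subtract $D+w$, and use $V/\delta\le V\delta^{-3}$. What remains is at least

$$sU(y)+\tau-3V\delta^{-3}-4\delta^2\tau=(1-3\delta-4\delta^2)\tau\ge0.\qquad\square$$

*Proof of Theorem 3:* We have constructed a plan whose heads have size at most $|P|+\delta^{-2}+2\le25\beta^2\delta^{-15}$.

Conditioning multiplies the energies and costs of the profile by at most $1/(1-2\delta)$. For $\delta\le1/10$,

$$\frac{1+4\delta}{(1-\delta)(1-2\delta)}+4\delta\le1+14\delta.$$

Together with (5) and Claim 3(ii)–(iii), this gives the bounds on cost and load.

The support of $\nu$ is at most $N$ times as large as that of $\mu$. Adding two bids multiplies the number of heads by at most the square of the number of bids. All distributions can thus be listed explicitly, and every step takes polynomial time. □

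## VI. HARDNESS OF APPROXIMATION

We use the following result. A set of vertices is *independent* if it contains no hyperedge. Vertex weights are nonnegative rationals summing to 1.

**Theorem 4 (Guruswami and Lee [14]).** Fix integers $Q,k\ge2$ and $\zeta>0$. Given a vertex-weighted $Qk$-uniform hypergraph, it is NP-hard to distinguish the following cases.

- **Yes:** the vertices have a $k$-coloring in which every hyperedge contains at least $Q-1$ vertices of each color.
- **No:** every independent set has weight less than $\zeta$.

In both reductions, a *private* battery bids in one slot only, and its capacity is large enough for $\gamma$-smallness.

### A. The Cost Ratio

*Proof of Theorem 2(b):* Since $\alpha(1-1/\beta)<1$, we can choose integers $1\le j<k$ and $\zeta>0$ with

$$j/k<1/\beta,\qquad \alpha(1-j/k)<1-\zeta.$$

Take $Q\ge2$ so large that $C=jQ+k-j$ satisfies $C\ge\gamma$ and $\beta C<Qk$.

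Given a hypergraph, create a slot of demand $\deg(v)$ for each vertex $v$. Each hyperedge $f$ is a battery of capacity $C$, which bids one unit at cost zero in every slot $v\in f$. Each slot also has a private *backup* battery, which bids the whole demand at a cost equal to the weight of $v$. Costs can be scaled to integers. The instance is feasible and $\gamma$-small.

In the Yes case, serve the vertices of the $j$ heaviest colors by their hyperedge batteries, and the others by their backups. A hyperedge battery has load at most $Qk-(k-j)(Q-1)=C$. Hence $\mathrm{OPT}\le1-j/k$.

In the No case, consider a schedule with capacity factor $\beta$. A slot that does not use its backup uses all of its hyperedge batteries. Each of these has load less than $Qk$, so such slots form an independent set. The cost therefore exceeds $1-\zeta$.

Since $\alpha(1-j/k)<1-\zeta$, an $(\alpha,\beta)$-approximation distinguishes the two cases. □

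### B. The Capacity Factor

*Proof of Theorem 2(a):* Apply Theorem 4 with $k=2$, $\zeta=1/3$, and $Q\ge\max\{2,\gamma\}$ so large that $\beta(Q+1)<2Q$. In the Yes case, each color occurs at most $Q+1$ times in each hyperedge. In the No case, every 2-coloring has a monochromatic hyperedge, since one color class has weight at least $1/2$.

Create a slot $(f,i,v,\ell)$ for every hyperedge $f$, color $i\in\{0,1\}$, vertex $v\in f$, and index $\ell\in\{1,\dots,2Q^2\}$. Its *type* is $(v,i)$. All costs are zero, and there are three kinds of batteries.

- For each vertex $v$, and each choice of $Q$ slots of type $(v,0)$ and $Q$ slots of type $(v,1)$, a *small* battery of capacity $Q$ bids one unit in each of these $2Q$ slots.
- Let $\Delta$ exceed by one the largest number of small batteries bidding in a slot. Every slot has demand $\Delta$. Its private *filler* battery bids $\Delta$ minus the number of small batteries bidding there.
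- For each $(f,i,\ell)$, a *large* battery of capacity $(Q+1)\Delta$ bids $\Delta$ in each of the $2Q$ slots $(f,i,v,\ell)$ with $v\in f$.

The instance is $\gamma$-small, and it has polynomial size because $Q$ is constant.

In the Yes case, serve a slot of type $(v,i)$ by its small batteries and filler if $v$ has color $i$. Otherwise, use its large battery. Each small battery has load exactly $Q$, and each large battery has load at most $(Q+1)\Delta$. The instance is feasible.

Conversely, suppose that a schedule has capacity factor $\beta$. Mark a vertex $v$ with $i$ if at least $Q$ slots of type $(v,i)$ do not use their large battery. Such slots must use all of their small batteries. No vertex has both marks, since otherwise some small battery would have load $2Q>\beta Q$.

Every large battery is unused in at least one of its slots, because $\beta(Q+1)<2Q$. Fix $f$ and $i$. There are $2Q^2$ indices $\ell$ and only $2Q$ vertices in $f$, so some vertex of $f$ is marked $i$.

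Color each marked vertex by its mark, and the others arbitrarily. Every hyperedge then contains both colors, which excludes the No case. □

## VII. CONCLUSIONS

Reserve capacity and procurement cost trade against each other at a precise rate in offline storage procurement. When bids are a sufficiently small constant fraction of capacity, the limit of efficient approximation is $1/\alpha+1/\beta=1$ with $\beta\ge2$, assuming NP $\ne$ RP. For unrestricted bids, cost $1+\varepsilon$ requires capacity factor $(1+o(1))/\varepsilon$ under the same assumption, and this factor suffices.

We have not decided the boundary points themselves, or the exact curve for each fixed $\gamma$. It also remains open whether a truthful auction can attain the same trade-off.
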